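# Minimax Regret of Coactive Learning with Latent Derivations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal regret of coactive learning when each output has up to $K$ hidden derivations and the user reveals only an improved output. Sokolov, Riezler and Cohen (2015) state an average regret bound of order $1/(\alpha\sqrt T)$ for $\alpha$-informative feedback in this setting. We give a deterministic learner whose average regret, apart from slack, is $O(\Gamma_T/(\alpha T))$, where
$$\Gamma_T=\min\Big\{n,\sqrt{n\ln(2KT/n)}\Big\},\qquad n=\min\{d,T\},$$
and $d$ is the number of features. For every fixed $\alpha$ this is optimal for all $d$, $T$ and $K\ge2$, even among randomized learners. For deterministic learners the factor $1/\alpha$ is also optimal over a wide range. In particular, two derivations per output raise the optimal horizon-free total regret from the recently established $\Theta(\sqrt d)$ to $\Theta(d)$. Our learner averages over weight vectors. Deterministic learners that commit to a single one, including the latent perceptron, can fail to converge.

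## 1 Introduction

Structured predictors are often trained online from the corrections of their users. Coactive learning (Shivaswamy and Joachims, 2012) asks little of these corrections: each must close a fraction $\alpha$ of the utility gap between the prediction and the best output. In machine translation and semantic parsing there is a further difficulty. Features are attached to derivations, such as phrase segmentations and alignments, and the user never supplies one. Sokolov, Riezler and Cohen (2015), henceforth SRC, extended coactive learning to this case. Their main theorem bounds the average regret of a latent perceptron at the rate $1/(\alpha\sqrt T)$.

Without latent variables, the optimal total regret under optimal feedback is now known to be $\Theta(\sqrt d)$ for all $T\ge d$ (Sakaue, 2026a; Gupta et al., 2026). These results use the feature vector of the user's choice, which confines the unknown weights to a halfspace. When the derivation is hidden, the weights consistent with a correction need not form a convex set.

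This paper determines what hidden derivations cost. It makes three contributions.

- We improve the main theorem of SRC. Our learner has total regret $O(\Gamma_T/\alpha)$, plus a slack term arbitrarily close to theirs (Theorem 1). For $K\ge2$ we have $\Gamma_T\le\min\{d,\sqrt{T\ln 2K}\}$, so average regret decays as $1/T$. The learner needs no knowledge of $T$, $\alpha$, the slack, or the norm of the true weights. A generalization bound at the same rate follows (Theorem 2).

- We show that a different kind of learner is needed. SRC assume that *some* derivation of the feedback is informative, but their proof uses the derivation imputed by the learner. Under the assumption as stated, the latent perceptron can have constant average regret, and changing its update rule does not help (Theorem 3).

- We prove matching lower bounds. Total regret $\Omega(\Gamma_T)$ is unavoidable even if the user always returns the unique best output (Theorem 4). For deterministic learners the factor $1/\alpha$ is unavoidable when $K\ge\alpha^{-2}$ and $d\ge28\log_2(1/\alpha)$ (Theorem 5).

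Our results concern regret only. The learner evaluates high-dimensional integrals, and we claim no polynomial running time. Section 2 reviews earlier work, Section 3 presents the learner and its guarantees, and Section 4 gives the lower bounds. Proofs are in the appendix.

## 2 Related Work

We use the model of SRC, which joins coactive learning with the latent perceptron of Liang et al. (2006) and Sun et al. (2013).

With one derivation per output and optimal feedback, the problem is known as online inverse linear optimization or contextual recommendation. Total regret was reduced from $O(\sqrt T)$ (Bärmann et al., 2017) to $O(d\ln T)$ (Gollapudi et al., 2021; Sakaue et al., 2025), then to $O(d)$ (Dewasurendra, 2026; Cai et al., 2026), and finally to $O(\sqrt d)$ (Sakaue, 2026a; Gupta et al., 2026). The last bound matches a lower bound of Sakaue et al. (2025). Gupta et al. need only that the feedback be no worse than the prediction, and Sakaue (2026b) allows arbitrary feedback. For $K=1$ these results remain stronger than ours. Theorem 4 shows that they cannot extend to $K=2$.

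Nonlinear utilities have been studied as learning from correct demonstrations, for finite classes by Joshi et al. (2025) and through metric entropy by Dewasurendra (2026). The latter gives the best earlier bound we know for our utilities: total regret $O(d)$ when the user always returns an optimal output. Theorem 1 allows weak feedback with slack. Even for optimal feedback, its bound is of smaller order whenever $\ln(2KT/n)=o(d)$.

Our method has several sources. Running exponential weights at every node of a hierarchy is algorithmic chaining (Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017). Gaussian perturbations of the comparator come from PAC-Bayesian analysis, which McAllester and Keshet (2011) applied to latent structures and Audibert and Bousquet (2007) combined with chaining. Sakaue (2026b) bounds a signed regret minus a fraction of its absolute version for linear losses, and we bound the analogous quantity. What we add is a hierarchy of clipped Gaussian scales in which each level passes its variance to the next as a small absolute-value penalty. This requires no convexity.

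## 3 Coactive Learning with Hidden Derivations

### 3.1 Notation and Background

An input $x$ has a finite nonempty set $\mathcal Y(x)$ of outputs. Each output $y$ has a nonempty set $\mathcal H(x,y)$ of at most $K$ derivations, with features $\phi(x,y,h)\in\mathbb R^d$ of Euclidean norm at most $R$. Any such table of features may occur as an input. The score of an output under weights $w$ is
$$V(x,y;w)=\max_{h\in\mathcal H(x,y)}w^\top\phi(x,y,h).$$
In round $t$ the learner sees $x_t$, predicts $y_t\in\mathcal Y(x_t)$, and receives $\bar y_t\in\mathcal Y(x_t)$. Inputs and feedback may be chosen adaptively. The learner knows $d$, $K$ and $R$. Throughout,
$$n=\min\{d,T\},\qquad L=\ln(2KT/n),\qquad \Gamma_T=\sqrt{n\min\{n,L\}} .$$

### 3.2 Feedback-based Gaussian Chaining

The learner divides all features by $R$, so we describe it for $R=1$. It has one parameter $\theta\in(0,\frac12]$. It maintains a distribution over sequences $\omega=(\omega_0,\omega_1,\dots)$ of weight vectors, in which $\omega_j$ has resolution $2^{-j}$. We set $\omega_{-1}=0$. The prior at level $j$ is
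$$\pi_j(\cdot\mid\omega_{<j})=\begin{cases}\mathcal N(0,4^{-j}I)&\text{if }4^j\le d,\\ \mathcal N(\omega_{j-1},4^{-j}I)&\text{otherwise.}\end{cases}$$

Round $t$ uses the levels $0\le j\le J_t$, where $J_t=\lceil\log_2(\sqrt t\,(1+t/d))\rceil$. Define the clipping radii $\rho_{t,j}$ by
$$a_{t,j}=\sqrt{2\min\{d,\ \ln(2K\cdot4^{J_t-j})\}},\qquad \rho_{t,j}=3\cdot2^{-j}a_{t,j}.$$
Let $b_j=\min\{2^j,d\,2^{-j}\}$ and $S_t=\sum_{j=0}^{J_t}\sqrt{b_j}$. Define penalties and learning rates by
$$\eta_{t,j}=\frac{\theta\sqrt{b_j}}{S_t},\qquad \theta_{t,j}=\sum_{i=0}^j\eta_{t,i},\qquad \lambda_{t,j}=\frac{\eta_{t,j}}{18\rho_{t,j}}.$$
Thus $\theta_{t,-1}=0$ and $\theta_{t,J_t}=\theta$. A sequence $\omega$ gives an output the score
$$u_t(x,y;\omega)=\sum_{j=0}^{J_t}\operatorname{clip}_{\rho_{t,j}}\big(V(x,y;\omega_j)-V(x,y;\omega_{j-1})\big),$$
where $\operatorname{clip}_\rho$ is the projection onto $[-\rho,\rho]$.

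**Algorithm 1** (Feedback-based Gaussian Chaining). Start with $F_j\equiv0$ for all $j\ge0$. In round $t=1,2,\dots$:

1. Let $\mu_t$ be the law of $(\omega_0,\dots,\omega_{J_t})$ with transition kernels
$$\mu_{t,j}(d\omega_j\mid\omega_{<j})\propto\exp\big(\lambda_{t,j}F_j(\omega_{\le j})\big)\,\pi_j(d\omega_j\mid\omega_{<j}).$$
2. Observe $x_t$ and predict $y_t\in\arg\max_y\mathbb E_{\mu_t}u_t(x_t,y;\omega)$, breaking ties in a fixed order.
3. Receive $\bar y_t$ and set $f_t(\omega)=u_t(x_t,\bar y_t;\omega)-u_t(x_t,y_t;\omega)$.
4. For $0\le j\le J_t$, add to $F_j$ the function
$$G_{t,j}(\omega_{\le j})=\mathbb E_{\mu_t}\big[f_t-\theta_{t,j}|f_t|\ \big|\ \omega_{\le j}\big].$$

Conditional expectations are defined for every prefix by integrating against the later kernels. Each $F_j$ is bounded and measurable, so the kernels are well defined. The algorithm never commits to a derivation of $\bar y_t$.

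### 3.3 Graded Feedback without Derivations

The user's utility is $U(x,y)=V(x,y;w_*)$ for an unknown $w_*\in\mathbb R^d$. Let $y_t^*$ maximize $U(x_t,\cdot)$. The loss and the average regret are
$$\ell_t=U(x_t,y_t^*)-U(x_t,y_t),\qquad \mathrm{REG}_T=\frac1T\sum_{t=1}^T\ell_t .$$
For $\alpha\in(0,1]$, feedback is *$\alpha$-informative* with slack $\xi_t\ge0$ if
$$g_t:=U(x_t,\bar y_t)-U(x_t,y_t)\ \ge\ \alpha\ell_t-\xi_t. \tag{1}$$
It is *strictly* $\alpha$-informative if all $\xi_t=0$.

SRC require that there exist $\bar h$ such that, for all $h$,
$$\Delta_{\bar h,h}\;w_*^\top\big(\phi(x_t,\bar y_t,\bar h)-\phi(x_t,y_t,h)\big)\ge\alpha\ell_t-\xi_t, \tag{2}$$
where $\Delta$ is a re-scaling factor. For $\Delta\equiv1$ this is exactly (1). If $0<\Delta_-\le\Delta\le\Delta_+$, take $h$ to be the best derivation of $y_t$ under $w_*$. Then (2) implies (1) with parameters $\min\{1,\alpha/\Delta_+\}$ and $\xi_t/\Delta_-$. We therefore work with (1).

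### 3.4 Convergence Analysis

**Theorem 1.** *There is a universal constant $C$ such that the following holds on every run of Algorithm 1. For all $T\ge1$, and all $w_*\in\mathbb R^d$, $\alpha\in(0,1]$ and $\xi_t\ge0$ satisfying (1),*
$$\mathrm{REG}_T\le\frac{1+4\theta}{\alpha T}\sum_{t=1}^T\xi_t+\frac{CR\|w_*\|}{\theta\alpha}\,\frac{\Gamma_T}{T}.$$

The bound of SRC has the same shape, with slack coefficient $1$ and with $2\sqrt T$ in place of $C\Gamma_T/\theta$ when $\Delta\equiv1$. Our bound has three regimes. For $T\le d$, the quantity $\Gamma_T$ is at most $\sqrt{T\ln2K}$, whatever the dimension. After $d$ rounds it grows only as $\sqrt{d\ln(2KT/d)}$. Once it reaches $d$, it stops growing. The cap does not depend on $K$, which matters in translation, where derivations are exponentially many and dense features are few.

### 3.5 Generalization Analysis

Let $\hat y_t(x)=\arg\max_y\mathbb E_{\mu_t}u_t(x,y;\omega)$ be the predictor of round $t$. It is determined by the first $t-1$ rounds. A standard martingale conversion, in the tradition of Cesa-Bianchi et al. (2004), preserves the rate of Theorem 1.

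**Theorem 2.** *Fix $w_*$, $T$ and $\delta\in(0,1)$. Let each $x_t$ be drawn from a fixed distribution, independently of the past, and let $x$ be a fresh draw. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\mathbb E_x\Big[\max_yU(x,y)-U(x,\hat y_t(x))\Big]\le2\,\mathrm{REG}_T+\frac{4R\|w_*\|\ln(1/\delta)}{T}.$$

For strictly $\alpha$-informative feedback and $\theta=\frac12$, a uniformly chosen iterate therefore has risk $O\big(R\|w_*\|(\Gamma_T/\alpha+\ln\frac1\delta)/T\big)$. The batch bound of SRC concerns the last iterate, assumes convergence on the training sample, and contains a term of order $1/\sqrt T$.

## 4 Lower Bounds

All instances in this section have $R\le1$ and $\|w_*\|\le1$, and $c>0$ denotes a universal constant.

### 4.1 Learners with a Single Weight Vector

A *single-vector learner* is a deterministic learner that fixes $w_t$ before seeing $x_t$ and predicts $\arg\max_yV(x_t,y;w_t)$, breaking ties in a fixed order. The latent perceptron is such a learner, with or without re-scaling.

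**Theorem 3.** *Let $d=K=2$. For every single-vector learner and every $T$, there is an instance in which $\bar y_t$ is always the unique optimal output and $\mathrm{REG}_T>1/3$.*

The instance satisfies (2) with $\alpha=1$ and no slack, both for $\Delta\equiv1$ and for the Euclidean re-scaling used by SRC. Their theorem is correct if (2) is assumed for the derivation that the perceptron imputes, but not under the existential assumption alone. Theorem 1 needs only the latter.

### 4.2 Strong Feedback

**Theorem 4.** *Let $d,T\ge1$ and $K\ge2$. For every randomized learner, there are a vector $w_*$ and a fixed input sequence such that $\bar y_t$ is always the unique optimal output and $\mathbb E[\mathrm{REG}_T]\ge c\,\Gamma_T/T$.*

The proof runs knockout tournaments among candidates for blocks of $w_*$. A default derivation makes a match nearly irrelevant to the candidates not playing in it. The learner thus cannot tell which matches matter until the tournament is over.

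### 4.3 Weak Feedback

**Theorem 5.** *Let $K\ge\max\{2,\alpha^{-2}\}$ and $d\ge28\log_2(1/\alpha)$. For every deterministic learner and every $T$, there is an instance with strictly $\alpha$-informative feedback and $\mathrm{REG}_T\ge c\min\{1,\Gamma_T/(\alpha T)\}$.*

**Corollary 1.** *Let the total slack be at most $\Xi$. Under the conditions of Theorem 5, the minimax average regret of deterministic learners is, up to universal constants,*
$$\min\Big\{1,\ \frac{\Gamma_T+\Xi}{\alpha T}\Big\}.$$
*With constants depending only on $\alpha$, the same holds for all $d,T\ge1$ and $K\ge2$, and also for randomized learners.*

## 5 Discussion

We have characterized the regret of coactive learning with hidden derivations. For constant $K$, hiding the derivation costs only a constant factor during the first $d$ rounds. It then costs a factor of order $\sqrt{\ln(2T/d)}$, and eventually a factor $\sqrt d$. It also rules out deterministic decoding with a single weight vector.

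Two questions remain open here. One is the exact dependence on $\alpha$ for randomized learners, and for $\alpha$ below the range of Theorem 5. The other is which derivation structures allow these rates to be attained efficiently.

## Appendix: Proofs of Theorems

### Proof of Theorem 1

The case $w_*=0$ is trivial. Otherwise, normalizing $w_*$ and the features divides utilities and slacks by $R\|w_*\|$ and leaves the run unchanged. So assume $R=\|w_*\|=1$. Fix the run, and write
$$\psi(z)=z-\theta|z|,\qquad \Lambda=\min\{d,L\}.$$
We will bound $\sum_t\psi(g_t)$. The first lemma is a form of the standard analysis of exponential weights (see Cesa-Bianchi and Lugosi, 2006).

**Lemma 1.** *Let $\pi$ and $Q$ be probability measures and $\lambda_1\ge\dots\ge\lambda_N>0$. Let $G_t$ be measurable, with values in an interval of length $D_t\le1/\lambda_t$. Let $\nu_t\propto\exp(\lambda_t\sum_{s<t}G_s)\,\pi$. Then*
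$$\sum_{t=1}^N\big(\mathbb E_QG_t-\mathbb E_{\nu_t}G_t-\lambda_tD_t\,\mathbb E_{\nu_t}|G_t|\big)\le\frac{\mathrm{KL}(Q\|\pi)}{\lambda_N}.$$

*Proof.* Put $\Phi_t(\lambda)=\lambda^{-1}\ln\mathbb E_\pi\exp(\lambda\sum_{s\le t}G_s)$. This is nondecreasing in $\lambda$ by Jensen's inequality, and $\Phi_0=0$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)=\lambda_t^{-1}\ln\mathbb E_{\nu_t}e^{\lambda_tG_t}\le\mathbb E_{\nu_t}G_t+\lambda_t\operatorname{Var}_{\nu_t}G_t.$$
Moreover, $\operatorname{Var}G_t=\mathbb E[G_t(G_t-\mathbb EG_t)]\le D_t\mathbb E|G_t|$. By monotonicity, the left sides sum to at least $\Phi_N(\lambda_N)$. The Gibbs variational inequality gives $\Phi_N(\lambda_N)\ge\sum_t\mathbb E_QG_t-\mathrm{KL}(Q\|\pi)/\lambda_N$. □

**The comparator.** Let $Z_0,Z_1,\dots$ be independent standard Gaussian vectors, each conditioned on $\|Z_j\|^2\le2d$. This event has probability at least $1/2$ by Markov's inequality. Let $Q_j$ be the law of $\omega_j=w_*+2^{-j}Z_j$, and let $Q$ be the product of the $Q_j$. Since $Q_j$ has mean $w_*$, for every $v\in\mathbb R^d$,
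$$\mathrm{KL}\big(Q_j\,\|\,\mathcal N(v,4^{-j}I)\big)\le\ln2+\tfrac12\,4^j\|w_*-v\|^2 .$$
The last term is $4^j/2$ for $v=0$. It is at most $4d$ when $j\ge1$ and $v$ lies in the support of $Q_{j-1}$. Hence, for $Q$-almost every prefix,
$$\mathrm{KL}\big(Q_j\,\|\,\pi_j(\cdot\mid\omega_{<j})\big)\le5\min\{4^j,d\}=5\cdot2^jb_j. \tag{3}$$

**Lemma 2.** $\sum_{t=1}^T\mathbb E_Q|f_t-g_t|\le72\sqrt{n\Lambda}$.

*Proof.* Fix $t$ and $y\in\mathcal Y(x_t)$, and drop $t$ from $J_t$, $a_{t,j}$ and $\rho_{t,j}$. Let $M_i=\max_h|Z_i^\top\phi(x_t,y,h)|$. Then $M_i\le\sqrt{2d}$, and a union bound gives $\mathbb P(M_i>s)\le2Ke^{-s^2/2}$. We claim that for all $i$ and all $j\le J$,
$$\mathbb E(M_i-a_j)_+\le4^{j-J}. \tag{4}$$
If $a_j=\sqrt{2d}$, the left side is zero. Otherwise, since $a_j\ge1$, it is at most
$$2K\int_{a_j}^\infty e^{-s^2/2}ds\le2Ke^{-a_j^2/2}=4^{j-J}.$$

Let $I_j=V(x_t,y;\omega_j)-V(x_t,y;\omega_{j-1})$. We have $|V(x_t,y;\omega_j)-U(x_t,y)|\le2^{-j}M_j$. Therefore, for $j\ge1$,
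$$(|I_j|-\rho_j)_+\le2^{-j}\big((M_j-a_j)_++2(M_{j-1}-a_j)_+\big).$$
Also $|I_0|\le1+M_0$, so $(|I_0|-\rho_0)_+\le(M_0-a_0)_+$. By (4), clipping changes $I_j$ by at most $3\cdot2^{-j}4^{j-J}$ in expected absolute value. These errors sum to at most $6\cdot2^{-J}$.

The unclipped sum is $V(x_t,y;\omega_J)$. Its expected distance from $U(x_t,y)$ is at most $2^{-J}(a_J+1)$, again by (4). Thus
$$\mathbb E_Q|u_t(x_t,y;\omega)-U(x_t,y)|\le8a_J2^{-J}\le\frac{8\sqrt{2\Lambda}}{\sqrt t\,(1+t/d)}.$$
Apply this to $y_t$ and $\bar y_t$, which do not depend on the $Z_j$. Finally,
$$\sum_{t=1}^T\frac1{\sqrt t\,(1+t/d)}\le\int_0^T\frac{ds}{\sqrt s\,(1+s/d)}=2\sqrt d\arctan\sqrt{T/d}\le\pi\sqrt n,$$
and $16\sqrt2\,\pi\le72$. □

**One level.** Define $G_{t,-1}=\mathbb E_{\mu_t}f_t$, in agreement with $\theta_{t,-1}=0$. The choice of $y_t$ gives $G_{t,-1}\le0$, whatever the feedback is.

Fix $0\le j\le J_T$ and a prefix $\omega_{<j}$. The rounds $t\le T$ with $J_t\ge j$ form an interval ending at $T$. On this interval $\lambda_{t,j}$ is nonincreasing, because $S_t$ and $a_{t,j}$ are nondecreasing in $t$.

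Since $a_{t,i}$ is nonincreasing in $i$, we have $\sum_{i=j}^{J_t}\rho_{t,i}\le2\rho_{t,j}$. Given the prefix, $f_t$ therefore lies in an interval of length $8\rho_{t,j}$. The map $z\mapsto z-\theta_{t,j}|z|$ is $\frac32$-Lipschitz and vanishes at zero. So $G_{t,j}(\omega_{<j},\cdot)$ lies in an interval of length $D_t=12\rho_{t,j}$, and
$$\lambda_{t,j}D_t=\tfrac23\eta_{t,j}\le1,\qquad \mathbb E_{\mu_{t,j}}|G_{t,j}|\le\tfrac32\,\mathbb E_{\mu_t}\big[|f_t|\ \big|\ \omega_{<j}\big].$$
It follows that the variance term at level $j$ is absorbed by the penalty added at that level:
$$\mathbb E_{\mu_{t,j}}G_{t,j}+\lambda_{t,j}D_t\,\mathbb E_{\mu_{t,j}}|G_{t,j}|\le\mathbb E_{\mu_t}\big[f_t-(\theta_{t,j}-\eta_{t,j})|f_t|\ \big|\ \omega_{<j}\big]=G_{t,j-1}(\omega_{<j}).$$
Apply Lemma 1 with comparator $Q_j$, use (3), and integrate the prefix against $Q$. This gives
$$\sum_{t\le T:\,J_t\ge j}\mathbb E_Q\big[G_{t,j}-G_{t,j-1}\big]\le\frac{5\cdot2^jb_j}{\lambda_{T,j}}=\frac{270\,S_T}{\theta}\sqrt{b_j}\;a_{T,j}.$$

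**All levels.** Sum over $j$. For each $t$ the left side telescopes, with $G_{t,J_t}=\psi(f_t)$ and $G_{t,-1}\le0$. Hence
$$\sum_{t=1}^T\mathbb E_Q\psi(f_t)\le\frac{270\,S_T}{\theta}\sum_{j=0}^{J_T}\sqrt{b_j}\;a_{T,j}. \tag{5}$$

To evaluate the right side, let $j_*=\min\{J_T,\frac12\log_2d\}$, which need not be an integer. For $0\le j\le J_T$ we have $b_j=2^{j_*}2^{-|j-j_*|}$. From $2^{J_T}\le2\sqrt T(1+T/d)$ we obtain
$$2^{j_*}\le4\sqrt n,\qquad 2^{J_T-j_*}\le4(T/n)^{3/2}.$$
As $L\ge\ln2$, the second inequality yields
$$\ln(2K\cdot4^{J_T-j})\le\ln\big(32K(T/n)^3\big)+|j-j_*|\ln4\le(5+2|j-j_*|)L.$$
Consequently,
$$\sqrt{b_j}\le2n^{1/4}2^{-|j-j_*|/2},\qquad a_{T,j}\le\sqrt{2\Lambda(5+2|j-j_*|)}.$$
Summing these geometrically decaying terms gives $S_T=O(n^{1/4})$ and $\sum_j\sqrt{b_j}\,a_{T,j}=O(n^{1/4}\sqrt\Lambda)$, with universal constants. So the right side of (5) is $O(\sqrt{n\Lambda}/\theta)$.

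**From gain to regret.** Since $\psi$ is $\frac32$-Lipschitz, Lemma 2 now gives $\sum_t\psi(g_t)=O(\sqrt{n\Lambda}/\theta)$. We have $\sqrt{n\Lambda}=\Gamma_T$ unless $T<\min\{d,L\}$. In that case $\Gamma_T=T$, and trivially $\sum_t\psi(g_t)\le2T$. In all cases, for a universal $C'$,
$$\sum_{t=1}^T\psi(g_t)\le C'\,\Gamma_T/\theta.$$
The function $\psi$ is increasing, so (1) implies
$$\psi(g_t)\ge\psi(\alpha\ell_t-\xi_t)\ge(1-\theta)\alpha\ell_t-(1+\theta)\xi_t.$$
Sum over $t$ and divide by $(1-\theta)\alpha T$. The theorem follows from $\frac{1+\theta}{1-\theta}\le1+4\theta$ and $\frac1{1-\theta}\le2$. □

### Proof of Theorem 2

Assume $w_*\ne0$, and let $X_t=\ell_t/(2R\|w_*\|)\in[0,1]$. Let $\bar X_t$ be its expectation given the first $t-1$ rounds. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\bar X_s/2-X_s)\big)$ is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\delta$,
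$$\sum_{t=1}^T\bar X_t\le2\sum_{t=1}^TX_t+2\ln(1/\delta).$$
The risk of $\hat y_t$ equals $2R\|w_*\|\bar X_t$, which gives the claim. □

### Proof of Theorem 3

Let $\epsilon=1/(8T)$. In round $t$, let $\hat w_t=w_t/\|w_t\|$, or any unit vector if $w_t=0$. Let $v_t$ be a unit vector orthogonal to $\hat w_t$. Present two outputs. The first in the tie-breaking order has one derivation, with features $\epsilon\hat w_t$. The second has two, with features $\pm v_t$. Their scores under $w_t$ are $\epsilon\|w_t\|$ and $0$, so the learner predicts the first. The user returns the second. This defines the whole run without reference to $w_*$.

Now draw $w_*$ uniformly from the unit circle. Then $\mathbb E|v_t^\top w_*|=2/\pi$ and $\mathbb P(|v_t^\top w_*|\le\epsilon)=\frac2\pi\arcsin\epsilon\le\epsilon$. The event $E$ that $|v_t^\top w_*|>\epsilon$ for all $t\le T$ thus has probability at least $7/8$. On $E$ the feedback is always uniquely optimal, and $\ell_t\ge|v_t^\top w_*|-\epsilon$. Hence
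$$\mathbb E[\mathbf 1_E\,\mathrm{REG}_T]\ge\tfrac2\pi-\tfrac18-\tfrac18>\tfrac13,$$
and some $w_*\in E$ has the required property.

The Euclidean distance between derivations of the two outputs is $\sqrt{1+\epsilon^2}\in[1,\sqrt2]$. So (2) also holds with that re-scaling, for $\alpha=1$ and no slack. □

### A Construction for Theorems 4 and 5

Suppose $n\ge14$, and let $q=\lfloor n/14\rfloor\ge n/28$. Given an integer $m$ with $\min\{n,L\}/28\le m\le q$, put $B=\lfloor q/m\rfloor$. Then
$$n/56\le mB\le q,\qquad m\sqrt B\ge\Gamma_T/40. \tag{6}$$

There are $2^m$ unit vectors in $\mathbb R^{12m}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality two random normalized sign vectors violate this with probability at most $e^{-3m/2}$, and $4^me^{-3m/2}<1$.

Since $12mB+2\le d$, we can place copies $\{v_{b,i}\}_{i\le2^m}$ of this family in orthogonal blocks $b=1,\dots,B$. We can also choose two vectors $e,e'$ of length $B^{-1/2}$, orthogonal to each other and to all blocks. For indices $i_1,\dots,i_B$ and $|\tau|\le1$, let
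$$w_*=\kappa\Big(Be+\tau Be'+\sum_{b=1}^Bv_{b,i_b}\Big),\qquad \kappa=(3B)^{-1/2}.$$
Then $\|w_*\|\le1$, and
$$w_*^\top e=\kappa,\qquad w_*^\top e'=\kappa\tau,\qquad w_*^\top v_{b,i_b}=\kappa,\qquad w_*^\top v_{b,i}\le\kappa/2\quad(i\ne i_b). \tag{7}$$

Both proofs treat the blocks one after another. All indices of a block start *alive*, and $i_b$ will be an index that is never eliminated. Any rounds left over at the end offer a single output.

### Proof of Theorem 4

If $n<14$, let $v$ be a unit vector, draw $w_*=\pm v$ at random, and always offer two outputs with features $\pm v$. The first round has expected loss $1\ge\Gamma_T/14$. Otherwise, use the construction with $m=\min\{q,\lfloor\log_2(2KT/n)\rfloor\}$.

**The tournament.** Let $k$ be the largest power of two not exceeding $K-1$, so $k\ge K/2$. Each block goes through stages $r=m,\dots,1$. At the start of stage $r$ it has $2^r$ live indices. Split them into sets of size $k_r=\min\{k,2^{r-1}\}$, and pair up the sets.

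Each pair $(A_{+1},A_{-1})$ occupies one round $t$. An independent fair sign $s_t$ selects the winner $A_{s_t}$, and the other set is eliminated. Let $i_b$ be the last survivor of block $b$. The number of rounds used is
$$T'\le B(m+2^m/k)\le q+4qT/n\le T.$$

**The inputs.** Put $\tau_t=\sum_{t'<t}s_{t'}2^{-t'}$ and $\tau=\tau_{T'+1}$. For $t\le T'$, the difference $\tau-\tau_t$ has sign $s_t$ and absolute value less than $1$. In round $t$ the outputs are $y=\pm1$. Output $y$ has the derivations $v_{b,i}$ for $i\in A_y$, and a default derivation
$$\tfrac58e+\tfrac y8(e'-\tau_te).$$
These are at most $K$ vectors of norm at most one, and they depend only on earlier signs. The user returns $s_t$.

By (7), the default derivation has utility $\kappa(5+y(\tau-\tau_t))/8$. This lies in $(\kappa/2,3\kappa/4)$ and is strictly larger for $y=s_t$. Since $i_b\notin A_{-s_t}$, the output $s_t$ is the unique optimum. If in addition $i_b\in A_{s_t}$, the other output loses at least $\kappa/4$.

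**The regret.** The prediction $y_t$ is independent of $s_t$, so it is wrong with probability $1/2$. Condition on everything up to and including a round $t$ of stage $r$. Each index in $A_{s_t}$ then wins the remaining stages with probability $2^{1-r}$, and these events are disjoint. Hence $\mathbb E\ell_t\ge\frac\kappa8k_r2^{1-r}$.

The stage has $2^{r-1}/k_r$ rounds, so it contributes at least $\kappa/8$. There are $mB$ stages in all. By (6), the expected total loss is at least
$$\frac{mB\kappa}8=\frac{m\sqrt B}{8\sqrt3}\ge\frac{\Gamma_T}{560}.$$
Some fixed sequence of signs attains at least this expectation. □

### Proof of Theorem 5

Optimal feedback is strictly $\alpha$-informative, and $\Gamma_T\ge1$. So Theorem 4 covers the cases $\alpha>1/8$ and $T<56$. In the remaining case, $n\ge56$ and $K\ge64$. Use the construction with
$$m=\min\big\{q,\lfloor\log_2\max\{K,T/n\}\rfloor\big\}\ge4,$$
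which is admissible because $L\le3\ln\max\{K,T/n\}$. Let
$$p=\min\{\lfloor1/(2\alpha)\rfloor,\lfloor4T/n\rfloor\}\ge4.$$
Then $p^2\le2^m$. For $T\le d$ this holds because $p=4$. For $T>d$ it holds because the hypotheses give $m\ge2\log_2(1/\alpha)-1$.

We distinguish two cases.

- Case I: $T/n\le K$. Put $\zeta=\min\{\sqrt B,1/(8\alpha p)\}$.
- Case II: $T/n>K$. Then $p=\lfloor1/(2\alpha)\rfloor$. Put $\zeta=1/4$.

In both cases $\max\{\frac14,\zeta\}\le1/(8\alpha p)$.

**One round.** A round in block $b$ sets up a Condorcet cycle on disjoint, possibly empty groups $A_j$, $j\in\mathbb Z_p$, of live indices. The outputs are the pairs $(k,z)\in\mathbb Z_p\times\{\pm1\}$. Write $[\cdot]$ for the residue in $\{0,\dots,p-1\}$. For each $j$ and each $i\in A_j$, output $(k,z)$ has the derivation
$$\Big(\frac34+\frac{[k-j]}{4p}\Big)v_{b,i}+\frac\zeta2(e+ze').$$
In Case II it also has the derivation $\frac34e$. All norms are at most $2$; halving the features at the end changes only the constant. The user answers a prediction $(k,z)$ with $(k+1,z)$, and the group $A_{k+1}$ is eliminated.

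We check (1) for any $\tau\in\{\pm1\}$ and any $i_b$ that is never eliminated. If $i_b\in A_j$, then by (7) the utility of $(k,z)$ is
$$\kappa\Big(\frac34+\frac{[k-j]}{4p}+\zeta\,\mathbf 1\{z=\tau\}\Big).$$
For the predicted $k$ we have $j\ne k+1$. Hence $g_t=\kappa/(4p)$, while $\ell_t\le\kappa(\frac14+\zeta)\le\kappa/(4\alpha p)$.

If $i_b$ is in no group, which will happen only in Case II, then all outputs have utility $3\kappa/4$. The feedback is therefore strictly $\alpha$-informative in every round.

**Sweeps.** Let $S$ be the current set of live indices of the block.

- In Case I, a *sweep* is one round in which $S$ is divided into $p$ groups of size at most $\lceil|S|/p\rceil$. Outputs have at most $2^m\le K$ derivations.
- In Case II, a sweep divides $S$ into $\lceil|S|/p\rceil$ parts of size at most $p$. It plays one round on each part, with groups of size at most one. Outputs have at most $p+1\le K$ derivations.

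While $|S|\ge p$, a sweep eliminates at most $\lceil|S|/p\rceil\le2|S|/p$ indices. It thus retains a fraction at least $1-2/p\ge2^{-4/p}$. Perform $P=\lfloor pm/8\rfloor\ge pm/16$ sweeps in each block. By induction, $|S|\ge2^{m/2}\ge p$ throughout.

Case I uses $BP\le pq/8\le T$ rounds. Case II uses at most $BP\,2^{m+1}/p\le q2^m/4\le T$ rounds, since there $2^m\le T/n$.

**The regret.** The run has been defined without reference to $w_*$. Choose each $i_b$ among the survivors of its block. There are exactly $BP$ rounds in which the current block's $i_b$ belongs to a group. Choose $\tau\in\{\pm1\}$ to differ from the predicted $z$ in at least half of them. The total loss is then at least
$$\frac{BP\kappa\zeta}2\ge\frac{pm\sqrt B\,\zeta}{32\sqrt3}.$$
In Case II, $p\zeta\ge1/(16\alpha)$, and (6) gives total loss $\Omega(\Gamma_T/\alpha)$. In Case I,
$$pm\sqrt B\,\zeta=\min\Big\{pmB,\ \frac{m\sqrt B}{8\alpha}\Big\},\qquad pmB\ge\frac{pn}{56}\ge\frac1{56}\min\Big\{\frac n{4\alpha},T\Big\}.$$
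Since $n\ge\Gamma_T$, (6) gives total loss $\Omega(\min\{T,\Gamma_T/\alpha\})$. □

### Proof of Corollary 1

The upper bound follows from Theorem 1 with $\theta=\frac12$, together with $\mathrm{REG}_T\le2$.

For the lower bound, let $\beta=\min\{1,\Xi/(2\alpha T)\}$ and let $v$ be a unit vector. Draw $w_*=\pm v$ at random, always offer two outputs with features $\pm\beta v$, and let the user return the prediction itself. Condition (1) holds with $\xi_t=\alpha\ell_t\le2\alpha\beta$, so the total slack is at most $\Xi$. The feedback reveals nothing, so every learner has $\mathbb E[\mathrm{REG}_T]=\beta$.

Taking the larger of this bound and that of Theorem 5 proves the first claim. Using Theorem 4 instead proves the second. □

## References

J.-Y. Audibert and O. Bousquet. 2007. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8.

A. Bärmann, S. Pokutta, and O. Schneider. 2017. Emulating the expert: Inverse optimization through online learning. In *ICML*.

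Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. 2026. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. 2004. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9).

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. 2017. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*.

N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

P. Dewasurendra. 2026. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825.

P. Gaillard and S. Gerchinovitz. 2015. A chaining algorithm for online nonparametric regression. In *COLT*.

S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. 2021. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*.

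A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. 2026. Optimal and efficient online inverse optimization. arXiv:2610.08735.

N. Joshi et al. 2025. Learning to answer from correct demonstrations. arXiv preprint.

P. Liang, A. Bouchard-Côté, D. Klein, and B. Taskar. 2006. An end-to-end discriminative approach to machine translation. In *COLING-ACL*.

D. McAllester and J. Keshet. 2011. Generalization bounds and consistency for latent structural probit and ramp loss. In *NIPS*.

S. Sakaue. 2026a. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

S. Sakaue. 2026b. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

S. Sakaue, T. Tsuchiya, H. Bao, and T. Oki. 2025. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. In *NeurIPS*.

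P. Shivaswamy and T. Joachims. 2012. Online structured prediction via coactive learning. In *ICML*.

A. Sokolov, S. Riezler, and S. B. Cohen. 2015. A coactive learning view of online structured prediction in statistical machine translation. In *CoNLL*, pages 1–11.

X. Sun, T. Matsuzaki, and W. Li. 2013. Latent structured perceptrons for large scale learning with hidden information. *IEEE Transactions on Knowledge and Data Engineering*, 25(9).
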